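# Pricing Shared Capacity in Multi-Task Learning: A Shearer Inequality for the Information Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

A shared encoder spends one capacity budget on many tasks. We ask whether this budget can be charged to the tasks so that no cluster of them could reach its targets more cheaply with an encoder of its own. This is equivalent to Shearer's entropy inequality for the multi-task information bottleneck. For linear–Gaussian tasks we show that the answer is yes, with explicit prices that hold against all nonlinear encoders. For arbitrary tasks on finite alphabets we show that the exact inequality can fail, but that it always holds up to a factor of 12. No target is relaxed, and the factor does not depend on the number of tasks $T$ or on the alphabets. Generic covering arguments give only $1+\ln T$, and that order is unavoidable if log-loss is replaced by an arbitrary loss.

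## 1 Introduction

Multi-task learning (MTL) serves several prediction problems from one representation (Caruana, 1997). When the representation is small, the tasks compete for it. A common response is to split them into groups with separate encoders (Standley et al., 2020).

Khan (2026) studies this choice under an information budget $I(X;Z)\le C$. The Capacity–Redundancy (CR) inequality of that paper bounds the summed predictive information of any subset of tasks by $C$ plus the total correlation of their labels. Its clustering-gap decomposition compares a global encoder with the encoders of one fixed partition.

Under such a budget, a partition cannot beat the best global encoder. The cluster encoders can be concatenated, which loses no predictive information and costs at most the sum of their capacities. This does not show that every cluster should want to share. Suppose that any two of three tasks can be served with one bit, while all three need two bits. No partition is cheaper than global sharing. Yet however the two bits are charged, some pair pays more than it would need alone. We ask whether prediction tasks can behave like this, and by how much.

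Our contributions are the following. (i) We prove that, for all tasks on finite alphabets, global sharing costs at most 12 times as much as any fractional clustering (Theorem 3.3). (ii) We show that 12 cannot be replaced by 1 (Theorem 4.2), and that no constant suffices for general losses (Proposition 4.3). (iii) For Gaussian tasks we prove the inequality with constant 1 and give the prices explicitly (Theorem 5.1). (iv) We deduce that Gaussian tasks can always pool their budgets in one encoder that no cluster would choose to leave (Corollary 5.2).

## 2 Related Work

**Multi-task information bottleneck.** The bottleneck is due to Tishby et al. (2000), and its Gaussian solution to Chechik et al. (2005). Rate-limited encoders for several tasks are studied by Khan (2026), Stiles and Wornell (2026), and Furutanpey and Bunte (2026). We know of no earlier Shearer-type inequality for the optimal rate. Gaussian optimality in problems of this kind is known (Liu et al., 2017). We include a short derivation because our prices use its multipliers.

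**Entropy inequalities and cores.** The closest earlier results concern lossless description. If every label is a function of $X$ and must be recovered exactly, a cluster $S$ needs capacity $H(Y_S)$. This function is submodular and satisfies Shearer's inequality (Chung et al., 1986; Madiman and Tetali, 2010). Madiman (2008) interprets such inequalities through the cores of cooperative games. With partial targets, submodularity fails even for Gaussian tasks (Section 5).

**Cost sharing.** The duality between stable prices and fractional covers goes back to Bondareva (1963) and Shapley (1967). For any monotone subadditive cost, greedy set cover gives the factor $1+\ln T$ (Chvátal, 1979). This is the best earlier bound we know for our problem. Jiang et al. (2020) obtain constant-factor stability when agents hold fixed budgets, but their guarantee does not meet prescribed targets.

**Proof techniques.** We use conditionally independent copies as in Zhang and Yeung (1998). We also use the pinning idea of revealing randomly chosen labels (Montanari, 2008; Raghavendra and Tan, 2012). The Gaussian proof uses convexity along matrix geodesics, as Sra et al. (2018) do for Brascamp–Lieb constants.

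## 3 Capacity Shearer Inequality

Let $X$ be the input and $Y_1,\dots,Y_T$ the labels. An *encoder* is any random variable $Z$ that is conditionally independent of the labels given $X$. Logarithms are natural. Each task has a target $0\le b_t\le I(X;Y_t)$. Meeting it means that the best predictor of $Y_t$ from $Z$ has log-loss at most $H(Y_t)-b_t$. The proofs are in the Supplementary Material.

**Definition 3.1 (Required capacity and stable prices).** For a cluster $S\subseteq[T]$, let
$$c(S)=\inf\{I(X;Z):\ I(Z;Y_t)\ge b_t\ \text{ for all }t\in S\}.$$
Prices $p_1,\dots,p_T\ge0$ are *stable* if $\sum_{t\in S}p_t\le c(S)$ for every $S$. A *fractional clustering* is a family of weights $\lambda_S\ge0$ with $\sum_{S\ni t}\lambda_S\ge1$ for every $t$.

In this notation the CR inequality reads $c(S)\ge\sum_{t\in S}b_t-\mathrm{TC}(Y_S)$. Linear programming duality connects the two notions just defined.

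**Lemma 3.2 (Prices and clusterings).** The largest total $\sum_tp_t$ of stable prices equals the smallest cost $\sum_S\lambda_Sc(S)$ of a fractional clustering.

**Theorem 3.3 (Capacity Shearer inequality).** Let $X$ and the labels take finitely many values. For all targets and every fractional clustering,
$$c([T])\ \le\ 12\sum_S\lambda_S\,c(S).$$
Equivalently, there are stable prices with total at least $c([T])/12$.

The obvious construction samples cluster encoders at rates $n\lambda_S$ and concatenates them. It can miss a task with probability $e^{-n}$, which is the source of the usual logarithm.

Log-loss offers a way around this. If a large sample of encoders predicts far better than the targets require, time-sharing with that sample pays for the missed tasks. Otherwise, a synthetic label drawn from the sample's posterior reveals little beyond what each encoder of that task already knows. Such labels form a cheap common summary that protects the tasks missed later. The proof alternates between extending this summary and thinning the sample.

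## 4 Consequences and Impossibility Results

The CR inequality says how quickly capacity must grow as tasks are added. Theorem 3.3 limits that growth from above, using only small groups of tasks.

**Corollary 4.1 (Capacity per task).** Let $\bar c_k$ be the average of $c(S)/k$ over clusters of size $k$. Then $\bar c_n\le12\,\bar c_k$ whenever $k\le n$.

To see this, cover each $n$-set by its $k$-subsets with weights $1/\binom{n-1}{k-1}$ and average. The next result shows that some constant larger than 1 is needed in Theorem 3.3.

**Theorem 4.2 (Exact stability can fail).** There are three classification tasks on a finite input space, and targets for them, such that
$$c(\{1,2,3\})>\tfrac12\big[c(\{1,2\})+c(\{1,3\})+c(\{2,3\})\big].$$

For these tasks, every division of the global capacity overcharges some pair.

**Does the loss matter?** For other losses, define $c(S)$ as the least capacity at which all tasks in $S$ reach their target risks. Then no constant works.

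**Proposition 4.3 (General losses).** For $T=2^r-1$, there are tasks with $\{0,1\}$-valued losses and a fractional clustering such that
$$c([T])\ge\tfrac r2\sum_S\lambda_Sc(S)>0.$$

## 5 Gaussian Tasks

Let $X\sim\mathcal N(0,I_d)$ and $Y_t=F_tX+\varepsilon_t$, where $F_t\ne0$ is a matrix and $\varepsilon_t$ is independent standard Gaussian noise. After whitening, this contains the Gaussian model of Khan (2026), and it also allows vector labels. Assume $b_t<I(X;Y_t)$.

For $0\prec K\preceq I$, let $Z_K$ be the Gaussian encoder with $X\mid Z_K\sim\mathcal N(Z_K,K)$. Put $g_t(K)=\frac12\log\det(I+F_tKF_t^\top)$. Then
$$I(X;Z_K)=-\tfrac12\log\det K,\qquad I(Z_K;Y_t)=g_t(I)-g_t(K).$$

**Theorem 5.1 (Exact prices).** For every $S$, the value $c(S)$ is attained by some $Z_K$. Let $K$ be optimal for $[T]$, and put $B_t=(I+F_tKF_t^\top)^{-1/2}F_tK^{1/2}$. There are Lagrange multipliers $\beta_t\ge0$ for the targets such that the prices
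$$p_t=-\tfrac12\,\beta_t\operatorname{tr}\big(B_t^\top B_t\log K\big)$$
are stable and sum to $c([T])$. Hence Theorem 3.3 and Corollary 4.1 hold for Gaussian tasks with 1 in place of 12.

A unit eigenvector $e$ of $K$ with eigenvalue $\kappa<1$ costs $-\frac12\log\kappa$. The theorem charges task $t$ the fraction $\beta_t|B_te|^2$ of this cost.

**Why submodularity does not apply.** Take four scalar tasks in the plane, with directions $w_t$ equal to $e_1$, $e_2$ and $(e_1\pm e_2)/\sqrt2$. Choose the targets to mean $w_t^\top Kw_t\le\frac12$ for $t=1,2$ and $w_t^\top Kw_t\le\frac34$ for $t=3,4$. Diagonal choices of $K$ and Hadamard's inequality give
$$c(\{1,3,4\})=c(\{2,3,4\})=\tfrac12\log2,\qquad c(\{1,2,3,4\})=\log 2.$$
Since $c(\{3,4\})>0$, the function $c$ is not submodular.

We can also fix the budgets and let the targets vary.

**Corollary 5.2 (No cluster leaves).** Give each Gaussian task a budget $C_t\ge0$. There is one encoder $Z$ with $I(X;Z)\le\sum_tC_t$ such that no nonempty cluster $S$ has an encoder $Z'$ satisfying
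$$I(X;Z')\le\sum_{t\in S}C_t\qquad\text{and}\qquad I(Z';Y_t)>I(Z;Y_t)\ \text{ for all }t\in S.$$

For singletons, this says that no task does worse than with a private encoder. The same encoder withstands all larger clusters as well.

## 6 Conclusion

The capacity of a global encoder can be divided stably among Gaussian tasks. Among arbitrary finite tasks under log-loss, a constant fraction of it can be divided stably, but not always all of it. We have not determined the best constant, which lies in $(1,12]$. Our results concern information budgets at the population level. They make no claim about rank budgets or about what training finds.

# Supplementary Material

## S1 Notation and preliminaries

We write $x_+=\max(x,0)$. For a random vector $U$, $D(U)$ is the relative entropy of its law with respect to the standard Gaussian. We use three published results.

**Functional representation (Li and El Gamal, 2018).** A finite-valued pair $(X,Z)$ can be realized with $Z$ a function of $(X,R)$, where $R$ is finite-valued and independent of $X$. Moreover, in bits,
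$$H(Z\mid R)\le I(X;Z)+\log_2(I(X;Z)+1)+4.$$

**Entropic Brascamp–Lieb inequality (Carlen and Cordero-Erausquin, 2009; Lehec, 2013).** If the matrices $Q_i$ have orthonormal rows, $a_i\ge0$ and $\sum_ia_iQ_i^\top Q_i=I$, then $\sum_ia_iD(Q_iU)\le D(U)$. The same holds when $\sum_ia_iQ_i^\top Q_i\preceq I$, since we may add rank-one terms and $D\ge0$.

**Scarf's theorem (1967).** For each nonempty $S$, let $\mathcal V(S)\subset\mathbb R^T$ be nonempty, closed and downward closed. Suppose it constrains only the coordinates in $S$ and is bounded above in them. Suppose also that $\bigcap_{S:\lambda_S>0}\mathcal V(S)\subseteq\mathcal V([T])$ whenever $\lambda\ge0$ and $\sum_{S\ni t}\lambda_S=1$ for all $t$. Then there is $b\in\mathcal V([T])$ such that no $S$ and $b'\in\mathcal V(S)$ satisfy $b'_t>b_t$ for all $t\in S$.

## S2 Proof of Theorem 3.3

List the clusters as $S_j$, with weights $\lambda_j$. For $\beta\in[0,\infty)^T$ put
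$$\Phi(\beta)=\sup_Z\Big\{\sum_t\beta_t\big(I(Z;Y_t)-b_t\big)-I(X;Z)\Big\}.$$
The attainable vectors $(I(X;Z),I(Z;Y_1),\dots,I(Z;Y_T))$ are averages of a continuous function of the posterior of $X$, subject to a fixed mean posterior. They therefore form a compact convex set, and each is attained by a finite-valued $Z$. The minimax theorem gives
$$c([T])=\sup_{\beta\ge0}\,\big(-\Phi(\beta)\big).\tag{1}$$

Fix $\beta$. In S2.1 and S2.2 we assume that there is a finite-valued $R$, independent of $X$ and the labels, such that

- each $Z_j$ is a function of $(X,R)$;
- $I(Z_j;Y_t)\ge b_t$ for all $t\in S_j$.

Under this assumption we prove
$$\Phi(\beta)\ge-12\sum_j\lambda_jH(Z_j\mid R).\tag{2}$$
Section S2.3 deduces the theorem from (2).

### S2.1 One round of synthetic labels

For a finite multiset $A$ of indices, write $Z_A=(Z_j)_{j\in A}$. We say that $A$ covers $t$ once for each $j\in A$ with $t\in S_j$.

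**Lemma S2.1.** Let $W$ be a countably valued encoder that includes $R$. Suppose $A$ covers every task of a set $\mathcal T$ at least $k$ times, for an integer $k\ge1$. Put
$$G=\sum_{t\in\mathcal T}\beta_t\big(I(Z_A,W;Y_t)-b_t\big).$$
For every $\rho>0$ there is a countably valued encoder $(W,V)$ such that $J=I(X;V\mid W)$ satisfies
$$J\le\frac1k\sum_{j\in A}I(Z_j;V\mid W)+\rho G,\tag{3}$$
$$\rho\sum_{t\in\mathcal T}\beta_t\big(b_t-I(W,V;Y_t)\big)_+\le J.\tag{4}$$

*Proof.* For each $t\in\mathcal T$, draw an independent count $N_t\sim\mathrm{Poisson}(\rho\beta_t)$. Let $V_t$ consist of $N_t$ together with $N_t$ samples from the conditional law of $Y_t$ given $(Z_A,W)$. Given $(Z_A,W)$, the samples are independent of one another and of everything else. Put $V=(V_t)_{t\in\mathcal T}$. Since $Z_A$ is a function of $(X,W)$, we have $J=I(Z_A;V\mid W)$.

Let $f(S)=I(Z_A;V_S\mid W)$. For $t\notin S$, the increment
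$$f(S\cup\{t\})-f(S)=H(V_t\mid W,V_S)-H(V_t\mid W,Z_A)$$
is nonincreasing in $S$. Order $\mathcal T$, and let $a_t$ be the increment of $t$ over all its predecessors. Then $f(S)\ge\sum_{t\in S}a_t$, with equality for $S=\mathcal T$.

For each $j\in A$ choose $S_j'\subseteq S_j\cap\mathcal T$, so that every task in $\mathcal T$ lies in exactly $k$ of these sets. Then $J\le\frac1k\sum_{j\in A}f(S'_j)$. The chain rule and conditional independence of the samples give
$$f(S_j')\le I(Z_j;V\mid W)+\sum_{t\in S_j'}\rho\beta_t\,I(Z_A;Y_t\mid W,Z_j).$$
For $t\in S_j$ we have $I(Z_j,W;Y_t)\ge b_t$, so
$$I(Z_A;Y_t\mid W,Z_j)\le I(Z_A,W;Y_t)-b_t.$$
Summing over $j$ proves (3).

For (4), let $\gamma_t(n)$ be the information about $Z_A$ in one further sample of task $t$, given $W$ and given samples with count vector $n$. Condition on $N$ and expand $J$ one sample at a time. By conditional independence, each term can only decrease if we condition on all the other samples. Hence
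$$J\ge\sum_t\mathbb E\big[N_t\,\gamma_t(N-e_t)\big]=\sum_t\rho\beta_t\,\mathbb E\,\gamma_t(N).$$
The true label $Y_t$ has the same joint law with $(Z_A,W,V)$ as a further sample. Therefore
$$\mathbb E\,\gamma_t(N)=I(Z_A;Y_t\mid W,V)=I(Z_A,W,V;Y_t)-I(W,V;Y_t).$$
This is nonnegative. It is also at least $b_t-I(W,V;Y_t)$, because $A$ covers $t$. ∎

### S2.2 Thinning the sample

**Parameters.** Set $n_0=11$ and $k_0=1$. For $i\ge1$ set
$$n_i=192\cdot8^i,\qquad k_i=(1-2^{-i-1})\,n_i,$$
so that $n_i/k_i\le4/3$.

Suppose a task is covered at least $k_i$ times, and each element of the multiset is kept independently with probability $n_{i-1}/n_i$. The probability that the task is then covered fewer than $k_{i-1}$ times is at most
$$\rho_1=e^{-33/4},\qquad \rho_i=e^{-3\cdot2^i}\quad(i\ge2).$$
For $i=1$ this follows from $(1-n_0/n_1)^{k_1}\le e^{-33/4}$. For $i\ge2$, use the Chernoff bound $\exp(-(\mu-k_{i-1})^2/(2\mu))$, where $\mu=k_i/8\le n_{i-1}$ and $\mu-k_{i-1}=2^{-i-1}n_{i-1}$. Numerically,
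$$\sum_{i\ge1}\rho_in_i<0.402+0.076+0.001<\tfrac12.\tag{5}$$

**Construction.** Fix a top level $r\ge1$. Let $A_r$ contain $\lceil n_r\lambda_j\rceil$ copies of $j$, and put $\mathcal T_r=[T]$ and $W_r=R$. Every task is covered at least $n_r\ge k_r$ times. For $i=r,\dots,1$:

1. Apply Lemma S2.1 to $(W_i,A_i,\mathcal T_i,k_i,\rho_i)$. Call the resulting objects $G_i,V_i,J_i$, and set $W_{i-1}=(W_i,V_i)$.
2. Form $A_{i-1}$ by keeping each element of $A_i$ with probability $n_{i-1}/n_i$.
3. Let $\mathcal T_{i-1}$ consist of the tasks of $\mathcal T_i$ that $A_{i-1}$ covers at least $k_{i-1}$ times.

Define $G_0$ by the same formula. Then $G_0\ge0$, because $A_0$ covers $\mathcal T_0$.

Below, information quantities are computed with the thinning coins fixed, and $\mathbb E$ averages over those coins. Put
$$h_i=\frac1{n_i}\,\mathbb E\sum_{j\in A_i}H(Z_j\mid W_i),\qquad M_i=\mathbb E\Big[I(X;W_i)+\sum_{t\notin\mathcal T_i}\beta_t\big(b_t-I(W_i;Y_t)\big)_+\Big].$$
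Thus $M_i$ is the cost of the summary plus the shortfall of the dropped tasks, and $M_r=0$.

**Cost of one level.** The encoder $W_{i-1}$ is built before $A_i$ is thinned. Hence
$$h_i-h_{i-1}=\frac1{n_i}\,\mathbb E\sum_{j\in A_i}I(Z_j;V_i\mid W_i)\ge0.$$
Passing from $W_i$ to $W_{i-1}$ costs $J_i$ and increases no shortfall. Given the earlier coins, each task of $\mathcal T_i$ is dropped with probability at most $\rho_i$. By (4), the newly dropped tasks add at most $\mathbb EJ_i$ to the expected shortfall. Together with (3), this gives
$$M_{i-1}\le M_i+2\,\mathbb EJ_i\le M_i+\tfrac83(h_i-h_{i-1})+2\rho_i\,\mathbb EG_i.\tag{6}$$

**Bounding the surplus.** For each outcome of the coins, $(W_i,Z_{A_i})$ is an encoder. Its capacity is at most $I(X;W_i)+\sum_{j\in A_i}H(Z_j\mid W_i)$. Inserting it in the definition of $\Phi$ and averaging gives
$$\Phi(\beta)\ge\mathbb EG_i-M_i-n_ih_i\qquad(0\le i\le r).\tag{7}$$

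We claim that $\Phi(\beta)\ge-12h_r$. We may assume $\Phi(\beta)<-4h_r$. We show by downward induction that
$$M_i\le\tfrac83(h_r-h_i)+2h_r\sum_{i'=i+1}^r\rho_{i'}n_{i'}.\tag{8}$$
This holds for $i=r$. If it holds for some $i\ge1$, then $M_i\le4h_r$ by (5). Inequality (7) then gives $\mathbb EG_i\le n_ih_i\le n_ih_r$, and (6) yields (8) for $i-1$.

At level 0, inequalities (5), (7) and (8) give
$$\Phi(\beta)\ge-\tfrac83(h_r-h_0)-h_r-11h_0\ge-12h_r.$$
As $r\to\infty$, $h_r$ tends to $\sum_j\lambda_jH(Z_j\mid R)$. This proves (2).

### S2.3 General encoders

Let $Z_j$ be a finite-valued encoder attaining $c(S_j)$. Take $n$ independent copies of the problem. The input is now $X^n=(X_1,\dots,X_n)$. The tasks are the pairs $(t,i)$, with label $Y_{t,i}$, target $b_t$ and weight $\beta_t$. The clusters are $S_j\times[n]$, with encoders $Z_j^n$.

Apply functional representation to each pair $(X^n,Z_j^n)$, using independent variables $R_j$, and let $R=(R_j)_j$. Then $H(Z_j^n\mid R)\le n\,c(S_j)+O(\log n)$. By (2), the value $\Phi_n$ of the $n$-fold problem satisfies
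$$\Phi_n\ge-12n\sum_j\lambda_jc(S_j)-O(\log n).$$

Conversely, let $Z$ be an encoder of $X^n$ and let $U$ be an independent uniform index in $[n]$. Then $(Z,U)$ is an encoder of $X_U$, and
$$I(Z,U;X_U)\le\tfrac1nI(Z;X^n),\qquad I(Z,U;Y_{t,U})=\tfrac1n\sum_iI(Z;Y_{t,i}).$$
Hence $\Phi_n\le n\Phi(\beta)$. Letting $n\to\infty$ and using (1) proves the theorem. ∎

## S3 Proofs of Theorem 4.2 and Proposition 4.3

*Proof of Theorem 4.2.* Let $q$ be large, and put $L=\log q$ and $\epsilon=q^{-2}$. Let $X=(X_1,X_2,X_3)$ have the uniform law $\pi$ on triples of distinct elements of $[q]$. There is one task for each pair $i<j$, with label in $[q]$ given by
$$\Pr(Y_{ij}=y\mid X)=\tfrac1q\big(1+\epsilon\mathbf 1\{y=X_i\}-\epsilon\mathbf 1\{y=X_j\}\big).$$
Let $u_i\in\mathbb R^q$ be the posterior law of $X_i$ given $Z$. Taylor expansion gives, uniformly in $Z$,
$$I(Z;Y_{ij})=(1+O(\epsilon))\,\frac{\epsilon^2}{2q}\,\mathbb E|u_i-u_j|^2.$$

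Give every task the target $\min\{I(X_1;Y_{12}),I(X_2;Y_{12})\}$. Any two tasks share an index $i$, and $Z=X_i$ serves both. So every pair costs at most $L$.

For $Z=X_i$ we have $|u_i-u_j|^2=q/(q-1)$. Hence an encoder serving all three tasks satisfies
$$\frac L2\sum_{i<j}\mathbb E|u_i-u_j|^2\ge\frac{3L}2+\frac{3L}{2q}-O(1/q).\tag{9}$$
We claim that every law $\nu$ on distinct triples, with marginals $u_1,u_2,u_3$, satisfies
$$\frac L2\sum_{i<j}|u_i-u_j|^2-\mathrm{KL}(\nu\|\pi)\le\frac Lq+O(1/q).\tag{10}$$
Averaging (10) over the posteriors and using (9) gives
$$I(X;Z)\ge\frac{3L}2+\frac L{2q}-O(1/q).$$
This exceeds $3L/2$ for large $q$, which proves the theorem.

To prove (10), put $s_i=|u_i|^2-1/q$ and $d_i=L-H(u_i)$. Subadditivity of entropy gives $\mathrm{KL}(\nu\|\pi)\ge\sum_id_i-O(1/q)$. The left side of (10) is therefore at most
$$\sum_i(Ls_i-d_i)+L\sum_{i<j}\big(\tfrac1q-\langle u_i,u_j\rangle\big)+O(1/q).\tag{11}$$
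Call an index $i$ *peaked* if $\max_yu_i(y)>0.9$, and *flat* otherwise.

**Peaked indices.** Write $\max_yu_i(y)=1-\eta$. Then $H(u_i)\le\eta(1+\log\frac1\eta+L)$ and $|u_i|^2\le1-2\eta+2\eta^2$. So
$$Ls_i-d_i\le-\tfrac Lq+\eta\big(1+\log\tfrac1\eta-L+2\eta L\big).$$
The last term is positive only if $\eta<e\,q^{-0.8}$. In that case $2\eta L\le1$ for large $q$, and the term is at most $\eta(2-\log(q\eta))\le e/q$. A peaked index thus contributes at most $-L/q+e/q$.

**Flat indices.** Let $\psi(x)=x\log(qx)-x+1/q$, so that $d_i=\sum_y\psi(u_i(y))$. The ratio $\psi(x)/(x-1/q)^2$ is decreasing, because $\psi''$ is. Evaluating it at $0.9$ gives $d_i\ge1.1\,Ls_i$ for large $q$. Hence $Ls_i-d_i\le-d_i/11$.

**Pairs.** Every pair contributes at most $L/q$ to (11). For two flat indices we use a better bound. Let $\tau_i$ be the total variation distance of $u_i$ from uniform, so that $\tau_i\le\sqrt{d_i}$ by Pinsker's inequality. Truncate both vectors at $1/q$, and use $xy\ge(x+y)/q-1/q^2$ on $[0,1/q]^2$. This gives
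$$\langle u_i,u_j\rangle\ge(1-\tau_i-\tau_j)/q.$$
Each flat index, together with its share of the flat pairs, therefore contributes at most
$$2\tfrac Lq\sqrt{d_i}-\tfrac{d_i}{11}\le\tfrac{11L^2}{q^2}=O(1/q).$$

If there are $0,1,2,3$ peaked indices, then $0,2,3,3$ pairs contain a peaked index. The second count exceeds the first by at most 1. So (11) is at most $L/q+O(1/q)$. ∎

*Proof of Proposition 4.3.* We embed the standard integrality-gap example for set cover. Let $X=(X_j)_{j\in\mathbb F_2^r}$ consist of independent fair bits. The tasks are the nonzero vectors $t\in\mathbb F_2^r$. Task $t$ has loss 0 if it outputs a pair $(j,X_j)$ with $\langle j,t\rangle=1$, and loss 1 otherwise. All target risks are 0.

The cluster $S_j=\{t:\langle j,t\rangle=1\}$ is served by $X_j$. The weights $2^{1-r}$ therefore give a fractional clustering of positive cost at most $2\log2$.

Now let $Z$ serve every task. For almost every value of $Z$, the indices of the bits that it determines lie in no hyperplane $t^\perp$. There are thus at least $r$ such bits, and $I(X;Z)\ge r\log2$. ∎

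## S4 Proofs of Theorem 5.1 and Corollary 5.2

*Proof of Theorem 5.1.* **Multipliers.** Fix $S$. Maximize $\log\det K$ over $0\prec K\preceq I$, subject to $g_t(K)\le g_t(I)-b_t$ for $t\in S$. Small multiples of $I$ are feasible, and the maximum is attained.

The direction $-K$ strictly relaxes every active constraint, so the Karush–Kuhn–Tucker conditions hold. They give $\beta_t\ge0$, equal to zero for inactive targets, and $N\succeq0$ with $N(I-K)=0$, such that
$$K^{-1}=\sum_{t\in S}\beta_tF_t^\top(I+F_tKF_t^\top)^{-1}F_t+N.$$
Define $B_t$ from this $K$ as in the statement. Multiplying by $K^{1/2}$ on both sides gives
$$\sum_{t\in S}\beta_tB_t^\top B_t=I-N.\tag{12}$$

**Optimality among all encoders.** Put $E_t=(I-B_tB_t^\top)^{1/2}$. For every random vector $U$ independent of the noise,
$$\sum_{t\in S}\beta_t\,D(B_tU+E_t\varepsilon_t)\le D(U).\tag{13}$$
To see this, take a positive integer $n\ge\max_t\beta_t$ and independent copies $\varepsilon_{t,1},\dots,\varepsilon_{t,n}$. Apply the Brascamp–Lieb inequality to the vector $(U,(\varepsilon_{t,i}))$, with the maps $B_tU\pm E_t\varepsilon_{t,i}$ and weights $\beta_t/(2n)$. The two signs cancel the off-diagonal blocks. The diagonal blocks are $I-N$ and $(\beta_t/n)E_t^2$, and all are $\preceq I$.

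Take $U=K^{-1/2}X$. Then $B_tU+E_t\varepsilon_t=(I+F_tKF_t^\top)^{-1/2}Y_t$. Apply (13) conditionally on an encoder $Z$ and average:
$$I(X;Z)-\sum_{t\in S}\beta_tI(Z;Y_t)\ \ge\ \sum_{t\in S}\beta_tD(B_tU+E_t\varepsilon_t)-D(U).$$
The right side does not depend on $Z$.

Equality holds for $Z_K$. Indeed, given $Z_K$, the vector $U$ has law $\mathcal N(m,I)$ with $m$ in the range of $I-K$. So $Nm=0$, and by (12) both sides of (13) equal $|m|^2/2$.

The encoder $Z_K$ meets the targets with $\beta_t>0$ exactly. Every encoder meeting the targets of $S$ therefore has $I(X;Z)\ge I(X;Z_K)$. Thus $c(S)=-\frac12\log\det K$.

**Prices.** Now let $K,\beta,N$ belong to $S=[T]$, and write $P_t=\beta_tB_t^\top B_t$. The prices are nonnegative because $\log K\preceq0$. Since $N\log K=0$, identity (12) gives
$$\sum_tp_t=-\tfrac12\log\det K=c([T]).$$

Let $K'\preceq I$ be optimal for a cluster $S$, and put $\Gamma=\log(K^{-1/2}K'K^{-1/2})$. Operator monotonicity of the logarithm gives $\Gamma\preceq-\log K$.

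The function $\varphi_t(s)=g_t(K^{1/2}e^{s\Gamma}K^{1/2})$ is convex. Indeed, after diagonalizing $\Gamma$, the Cauchy–Binet formula writes the determinant as a nonnegative combination of exponentials in $s$.

If $t\in S$ and $\beta_t>0$, then $\varphi_t(1)\le g_t(I)-b_t=\varphi_t(0)$. Convexity gives
$$\operatorname{tr}(P_t\Gamma)=2\beta_t\varphi_t'(0)\le0.$$
Finally, $-\log K-\Gamma\succeq0$ and $\sum_{t\in S}P_t\preceq I$. Therefore
$$2\sum_{t\in S}p_t\le\sum_{t\in S}\operatorname{tr}\big(P_t(-\log K-\Gamma)\big)\le\operatorname{tr}(-\log K-\Gamma)=-\log\det K'=2c(S).$$
So the prices are stable. The last claim of the theorem follows from Lemma 3.2. ∎

*Proof of Corollary 5.2.* Let $\mathcal V(S)$ be the set of $b\in\mathbb R^T$ for which some $Z_K$ of capacity at most $\sum_{t\in S}C_t$ has $I(Z_K;Y_t)\ge b_t$ for all $t\in S$. The admissible $K$ form a compact set of positive definite matrices. Hence $\mathcal V(S)$ meets the regularity conditions of Scarf's theorem, and its points satisfy $b_t<I(X;Y_t)$ for $t\in S$.

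Suppose that $\sum_{S\ni t}\lambda_S=1$ for all $t$, and that $b\in\mathcal V(S)$ whenever $\lambda_S>0$. Theorem 5.1, with targets $(b_t)_+$, gives
$$c([T])\le\sum_S\lambda_S\sum_{t\in S}C_t=\sum_tC_t.$$
So $b\in\mathcal V([T])$, and Scarf's theorem applies.

Let $Z$ be a Gaussian encoder attaining the point that the theorem provides. Suppose a cluster had an encoder $Z'$ as in the statement. Choose its targets strictly between $I(Z;Y_t)$ and $I(Z';Y_t)$. By Theorem 5.1, a Gaussian encoder meets these targets within the cluster's budget. This contradicts the choice of $Z$. ∎
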